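# JOINT JACOBIAN CONSISTENCE OF SYMMETRIC-MATRIX-VALUED FUNCTIONS WITH APPLICATIONS TO SMOOTHING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing of a function $f:\mathbb R\to\mathbb R$ is jointly consistent if its derivatives accumulate in the Clarke generalized gradient when the point converges and the smoothing parameter tends to zero together. We ask whether this property passes to the associated function of $n\times n$ symmetric matrices. It does not, even for $f=\max\{0,\cdot\}$ and $n=2$. For semismooth $f$, we show that all limiting Jacobians lie in the Clarke Jacobian dilated about its center by the factor $1+10\sqrt{\log_2 n}$, and that the order $\sqrt{\log n}$ is attained for $f=\max\{0,\cdot\}$. Convex smoothings need no dilation, and an absolute constant suffices if the Jacobians are tested on one direction at a time. We also show that, between any two norms on symmetric matrices, the absolute value has the largest Lipschitz constant among the matrix functions generated by 1-Lipschitz functions, up to an absolute factor. The results are applied to smoothing Newton equations for semidefinite complementarity problems.

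**Key words.** symmetric-matrix-valued function, gradient consistency, generalized Jacobian, matrix absolute value, semidefinite complementarity problem

**AMS subject classifications.** 49J52, 47A55, 90C33

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$, and let $\mathcal O^n$ be the orthogonal group. A function $f:\mathbb R\to\mathbb R$ acts on $\mathcal S^n$ by

$$f^\square\big(p\,\mathrm{diag}[\lambda_1,\dots,\lambda_n]p^T\big):=p\,\mathrm{diag}[f(\lambda_1),\dots,f(\lambda_n)]p^T,\qquad p\in\mathcal O^n .$$

The functions $|\cdot|$ and $\max\{0,\cdot\}$ give the matrix absolute value $|x|$ and the projection $[x]_+$ onto the positive semidefinite cone.

Suppose $f$ is locally Lipschitz, and let $\partial$ denote the generalized gradient or Jacobian of Clarke. A *smoothing* of $f$ is a family of $C^1$ functions $f_\mu$, $\mu>0$, converging to $f$ locally uniformly as $\mu\to0^+$. It is *jointly consistent* if

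$$\mathrm{dist}\big(f'_{\mu_\nu}(\zeta_\nu),\partial f(\xi)\big)\to0\quad\text{whenever }\zeta_\nu\to\xi\in\mathbb R,\ \mu_\nu\to0^+. \tag{1}$$

Under the name gradient consistency, this is the usual hypothesis for passing to the limit in a smoothing method [1, 7]. The limiting Jacobians of the matrix functions form the set

$$\mathcal L(z):=\Big\{\lim_{\nu\to\infty}\nabla f_{\mu_\nu}^\square(z^\nu)\ \Big|\ z^\nu\to z,\ \mu_\nu\to0^+\Big\}.$$

Chen, Qi, and Tseng [5] showed that $f^\square$ inherits many properties from $f$, including Lipschitz continuity, differentiability, and semismoothness. Their Lemma 5.1 transfers the Jacobian Consistence Property of [6], in which the point is held fixed while $\mu\to0^+$. In an algorithm, however, the point moves with $\mu$. This leads to the question studied here:

*Does* (1) *imply $\mathcal L(z)\subseteq\partial f^\square(z)$, and if not, by how much can the inclusion fail?*

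For semismooth $f$, the set $\partial f^\square(z)$ is centrally symmetric, so the failure can be measured by a dilation factor. We show that the worst factor has order exactly $\sqrt{\log n}$ (Propositions 4.4 and 5.1). For smoothings $\mu g(\cdot/\mu)$ of $\max\{0,\cdot\}$, we also determine how the worst factor depends on the total variation of $g'$.

The question reduces to a comparison of an arbitrary 1-Lipschitz function with the absolute value. Let $\mathcal A_n$ be the Clarke Jacobian of $x\mapsto|x|$ at $0\in\mathcal S^n$. For $C^1$ functions $g$ with $|g'|\le1$, we prove that

$$\nabla g^\square(z)\in\big(1+10\sqrt{\log_2n}\big)\mathcal A_n,\qquad \nabla g^\square(z)h\in C\,\mathcal A_nh\qquad\forall z,h\in\mathcal S^n, \tag{2}$$

where $C$ is an absolute constant. The order of the first factor cannot be improved (Propositions 4.1–4.3).

The closest earlier work is of two kinds. Malick and Sendov [13] computed the Clarke Jacobian of $[\cdot]_+$, and Ding, Sun, Sun, and Toh [11] studied that of general spectral operators. Our Lemmas 2.2 and 2.3 are versions of such results.

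In operator theory, Davies [9] proved that the absolute value is Lipschitz in the Schatten $q$-norms, $1<q<\infty$, uniformly in $n$; see [10] for other unitarily invariant norms. Potapov and Sukochev [14] extended this to all Lipschitz functions, and sharp forms appear in [2, 3, 18]. These estimates have the same order for the absolute value as for the worst Lipschitz function. The second inclusion in (2), whose proof uses [2], extends this agreement to norms with no invariance at all. The sharpness of the first inclusion shows that the agreement cannot be explained by averaging Jacobians of the absolute value. To our knowledge, neither comparison has been made before.

We use the following notation. The Frobenius norm is $\|\cdot\|$, the Schatten $q$-norm is $\|\cdot\|_q$, and $\circ$ is the entrywise product. The trace of a linear mapping on $\mathcal S^n$ is $\mathrm{Tr}$. For an index set $J$, the matrix $x|_J$ agrees with $x$ on $J\times J$ and vanishes elsewhere. Total variation on $\mathbb R$ is denoted by $\mathrm{var}$. If a convex set $\mathcal K$ is symmetric about $V_0$, then $\kappa*\mathcal K:=V_0+\kappa(\mathcal K-V_0)$. Finally,

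$$K(t):=1+10\sqrt{\log_2t},\qquad t\ge1.$$

This function is increasing and concave.

## 2. Basic properties.

This section describes the Jacobians to be compared. For $p\in\mathcal O^n$ and $c\in\mathcal S^n$, define

$$V_{p,c}h:=p\big(c\circ(p^Thp)\big)p^T .$$

This mapping is self-adjoint, with eigenvalues $c_{ij}$, $i\le j$. Let $f^{[1]}(\lambda)$ be the matrix with entries $(f(\lambda_i)-f(\lambda_j))/(\lambda_i-\lambda_j)$, read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$. We quote two results, the first from [5, Props. 4.3, 4.4, and 4.6] and the second from [2].

LEMMA 2.1.

(a) *$f^\square$ is differentiable at $x=p\,\mathrm{diag}[\lambda]p^T$ exactly when $f$ is differentiable at every $\lambda_i$, and then $\nabla f^\square(x)=V_{p,f^{[1]}(\lambda)}$. If $f$ is $C^1$, or locally Lipschitz, then so is $f^\square$.*

(b) *There is an absolute constant $C_0$ such that every 1-Lipschitz $f$ satisfies*
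$$\|f^\square(x)-f^\square(y)\|_q\le C_0\frac{q^2}{q-1}\|x-y\|_q\qquad\forall x,y\in\mathcal S^n,\ 1<q<\infty .$$

Given a total order on $\{1,\dots,n\}$ and $\eta\in[-1,1]^n$, let $c_{ij}:=\eta_{i\vee j}$, where $i\vee j$ is the higher of $i$ and $j$. We call $c$ a *threshold matrix*, after the threshold graphs of [8]. Let $\mathcal T_n$ be the convex hull of these matrices. Clearly $\mathcal T_n=-\mathcal T_n$. Moreover,

$$c\in\mathcal T_n\ \Longrightarrow\ c|_J\in\mathcal T_n, \tag{3}$$

since the indices outside $J$ can be moved to the top of the order and given $\eta_i=0$.

LEMMA 2.2. *$\mathcal A_n=\mathrm{conv}\{V_{p,c}\mid p\in\mathcal O^n,\ c\in\mathcal T_n\}$. In particular, $\mathcal A_n=-\mathcal A_n$.*

*Proof.* By homogeneity and Lemma 2.1(a), $\mathcal A_n$ is the closed convex hull of the mappings $V_{p,c}$ with

$$c_{ij}=\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|},\qquad\lambda_1,\dots,\lambda_n\ne0. \tag{4}$$

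Take independent exponential random variables with rates $|\lambda_i|$, and rank $i$ above $j$ when its variable is smaller. This happens with probability $|\lambda_i|/(|\lambda_i|+|\lambda_j|)$. Thus (4) is the mean of a random threshold matrix with $\eta_i=\mathrm{sgn}\,\lambda_i$.

Conversely, a threshold matrix with $\eta\in\{-1,1\}^n$ is the limit of (4) as $t\to\infty$, where $\lambda_i=\eta_it^{r(i)}$ and $r(i)$ is the position of $i$ counted from the bottom. These matrices generate $\mathcal T_n$. Since the right-hand side in the lemma is compact, the two sets coincide. ∎

Next let $f$ be semismooth. In one variable, this means that $f$ is locally Lipschitz, has one-sided derivatives $f'_\pm$, and satisfies $f'(\zeta)\to f'_\pm(\xi)$ as $\zeta\to\xi^\pm$ through points of differentiability.

After an orthogonal change of basis, a given point has the form $z=\mathrm{diag}[\lambda]$ with $\lambda_1\ge\dots\ge\lambda_n$. Let $J$ run over the maximal index sets on which $\lambda$ has a constant value $\lambda_J$, and put

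$$\alpha_J:=\tfrac12\big(f'_+(\lambda_J)+f'_-(\lambda_J)\big),\qquad\beta_J:=\tfrac12\big(f'_+(\lambda_J)-f'_-(\lambda_J)\big).$$

Define $V_0h:=c^0\circ h$, where $c^0_{ij}$ is the divided difference of $f$ if $\lambda_i\ne\lambda_j$, and $c^0_{ij}=\alpha_J$ if $i,j\in J$. Given mappings $V_J$ on $\mathcal S^{|J|}$, let $\bigoplus_JV_J$ apply $V_J$ to the block $J\times J$ and annihilate the off-diagonal blocks.

LEMMA 2.3. *For $f$ and $z$ as above, the following hold.*

(a) *Suppose $f^\nu\to f$ locally uniformly, $z^\nu\to z$, and the Jacobians $\nabla(f^\nu)^\square(z^\nu)$ exist and converge to $V$. Then $V=V_0+\bigoplus_JV_J$, where, along a subsequence,*
$$V_J=\lim_\nu\nabla(f^\nu-\alpha_J\,\mathrm{id})^\square(z_J^\nu)\quad\text{for some }z_J^\nu\to\lambda_JI\text{ in }\mathcal S^{|J|}.$$

(b) *$\partial f^\square(z)=V_0+\bigoplus_J|\beta_J|\,\mathcal A_{|J|}$. In particular, this set is symmetric about $V_0$.*

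*Proof.* (a) Write $z^\nu=p^\nu\mathrm{diag}[\lambda^\nu](p^\nu)^T$ with $\lambda^\nu$ nonincreasing, so that $\lambda^\nu\to\lambda$. The entries of $(f^\nu)^{[1]}(\lambda^\nu)$ are eigenvalues of the Jacobians and hence are bounded. Pass to a subsequence along which these matrices converge to $c$ and $p^\nu\to p$.

Then $V=V_{p,c}$, and $c=c^0$ outside the diagonal blocks. Since $p$ commutes with $z$, it is block diagonal, with blocks $p_J$. Since $c^0$ is constant on each block, $V_{p,c^0}=V_0$. The assertion follows with $z_J^\nu:=p_J\mathrm{diag}[\lambda_i^\nu]_{i\in J}\,p_J^T$.

(b) Write $f-\alpha_J\,\mathrm{id}=\beta_J|\cdot-\lambda_J|+r_J$. By semismoothness, the derivatives and divided differences of $r_J$ tend to zero at $\lambda_J$. Part (a) with $f^\nu=f$ therefore gives $V_J\in\beta_J\mathcal A_{|J|}$, which proves "$\subseteq$".

For the converse, take nonsingular $w_J\in\mathcal S^{|J|}$. The function $f^\square$ is differentiable at $z+t\bigoplus_Jw_J$ for almost every $t>0$. As $t\to0^+$, its Jacobian there tends to $V_0+\bigoplus_J\beta_J\nabla|\cdot|(w_J)$. Now take closed convex hulls. ∎

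## 3. Three estimates for threshold matrices.

This section contains the estimates behind (2). The first constructs elements of $\mathcal T_n$, the second gives a linear functional that is small on $\mathcal A_n$, and the third shows that the sets $\mathcal A_nh$ are large.

Call the integers $1,\dots,n$ *leaves*, and let *gap* $v$ lie between leaves $v$ and $v+1$. A *splitting tree* is obtained by cutting the interval of leaves at one gap and then cutting both parts recursively. The two intervals produced by the cut at $v$ are the *children* of $v$. For $i\ne j$, let $v(i,j)$ be the gap whose cut first separates $i$ from $j$.

The proof below uses the light-edge count of Sleator and Tarjan [17] and the complex Riesz product of Salem and Zygmund [15].

LEMMA 3.1. *Fix a splitting tree, signs $\delta_i\in\{-1,1\}$ on the leaves, and signs $a_v\in\{-1,1\}$ on the gaps. Mark each leaf whose sign differs from that of an adjacent gap. Suppose there are at most $M$ marked leaves, where $M\ge1$. Then the matrix with entries $c_{ii}=\delta_i$ and $c_{ij}=a_{v(i,j)}$, $i\ne j$, belongs to $K(M)\mathcal T_n$.*

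*Proof.* At each gap, call the child with fewer marked leaves *light*, breaking ties arbitrarily. Call the gap *branching* if both children contain marked leaves. If $v$ is not branching, its light child is an interval of unmarked leaves adjacent to $v$. Hence

$$\delta_i=a_v\quad\text{for every }i\text{ in the light child of a nonbranching gap }v. \tag{5}$$

Let $B_i$ be the set of branching gaps whose light child contains $i$. Descending into such a child at least halves the number of marked leaves and keeps it positive. Thus $|B_i|\le L:=\log_2M$.

Any signs $\epsilon_v$ define a total order on the leaves: the light child of $v$ goes above the other child if $\epsilon_v=1$, and below it otherwise. If $i$ is in the light child of $v=v(i,j)$, then

$$\eta_{i\vee j}=\tfrac12(1+\epsilon_v)\eta_i+\tfrac12(1-\epsilon_v)\eta_j. \tag{6}$$

For signs $b_v$, let $c[b]$ have entry $b_{v(i,j)}$ when $i\ne j$ and $v(i,j)$ is branching, and zero entries elsewhere. We claim that

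$$c[b]\in2\sqrt{eL}\;\mathcal T_n. \tag{7}$$

This is trivial if no gap is branching. Otherwise $L\ge1$. Choose the $\epsilon_v$ independently and uniformly, and set

$$\eta_i:=2\sqrt L\ \mathrm{Im}\prod_{v\in B_i}\Big(1+\frac{\sqrt{-1}\,b_v\epsilon_v}{\sqrt L}\Big).$$

Then $|\eta_i|\le2\sqrt L(1+1/L)^{L/2}\le2\sqrt{eL}$ and $\mathbb E\eta_i=0$. Also, $\mathbb E[\epsilon_v\eta_i]$ equals $2b_v$ for $v\in B_i$ and zero for all other $v$. By (6), the mean of the matrix $[\eta_{i\vee j}]$ is $c[b]$. This proves (7).

Now set $\epsilon_v=1$ at the nonbranching gaps, keep the other signs random, and take $\eta=\delta$. Let $\bar c\in\mathcal T_n$ be the mean of the resulting threshold matrix. By (5) and (6), $\bar c$ agrees with $c$ except at pairs separated by a branching gap, where $\bar c_{ij}=(\delta_i+\delta_j)/2$. With $J_\pm:=\{i\mid\delta_i=\pm1\}$, we obtain

$$c=\bar c+c[a]-c[1]|_{J_+}+c[1]|_{J_-}.$$

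The result follows from (3), (7), and $6\sqrt e<10$. ∎

For the second estimate, fix an integer $d$ with $1\le d\le\log_2n$. For $k=0,\dots,d$, partition $\{1,\dots,2^d\}$ into a family $\mathcal J_k$ of $2^k$ intervals of equal length. Let $P_Jh:=h|_J$, and define

$$\rho_k(V):=2^{-k}\sum_{J\in\mathcal J_k}\frac{2\,\mathrm{Tr}(VP_J)}{|J|^2},\qquad\Lambda(V):=\sum_{k=1}^d(-1)^k\big(\rho_k(V)-\rho_{k-1}(V)\big).$$

LEMMA 3.2. *$\Lambda(V)\le\sqrt{2d}+3$ for every $V\in\mathcal A_n$.*

*Proof.* By Lemma 2.2, after permuting the columns of $p$, it suffices to treat $V=V_{p,c}$ with $c_{ab}=\eta_{\max\{a,b\}}$. For $J\in\mathcal J_k$, put $w:=p^T(I|_J)p$. Computing the trace in the eigenbasis of $V$ gives

$$2\,\mathrm{Tr}(VP_J)=\sum_{a,b=1}^nc_{ab}\big(w_{aa}w_{bb}+w_{ab}^2\big). \tag{8}$$

Here $\sum_{a,b}w_{ab}^2=|J|$, and $w_{aa}/|J|=|J|^{-1}\sum_{i\in J}p_{ia}^2$ is a probability vector in $a$.

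Choose a leaf in $\{1,\dots,2^d\}$ uniformly at random, and let $J\in\mathcal J_k$ contain it. Let $F_k$ be the distribution function on $[0,n]$ whose density is $w_{aa}/|J|$ on $(a-1,a)$. For each noninteger $t$, both $F_k(t)$ and $F_k'(t)$ are martingales in $k$. The increment $D_k:=F_k-F_{k-1}$ is half the difference of two distribution functions, so

$$D_k(0)=D_k(n)=0,\qquad|D_k|\le\tfrac12,\qquad\int|D_k'|\le1. \tag{9}$$

Put $\eta(t):=\eta_a$ on $(a-1,a)$. The first term of (8), divided by $|J|^2$, equals

$$\sum_a\eta_a\big(F_k(a)^2-F_k(a-1)^2\big)=2\int\eta F_kF_k'.$$

Its mean is $2\,\mathbb E\int\eta F_kF_d'$, which therefore differs from $\rho_k(V)$ by at most $2^{k-d}$. Summing these errors and applying the Cauchy–Schwarz inequality gives

$$\Lambda(V)\le3+2\,\mathbb E\int\eta\,G\,F_d'\le3+2\Big(\mathbb E\int G^2F_d'\Big)^{1/2},\qquad G:=\sum_{k=1}^d(-1)^kD_k. \tag{10}$$

By (9), each square $D_k^2$ contributes at most $1/4$ to the last integral. For $j<k$, the martingale property and integration by parts yield

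$$\mathbb E\int D_jD_kF_d'=\mathbb E\int D_jD_kD_k'=-\frac12\,\mathbb E\int D_j'D_k^2 .$$

Given the interval at level $j$, the mean of $\sum_{k>j}D_k(t)^2$ is the conditional variance of $F_d(t)\in[0,1]$, which is at most $1/4$. Hence

$$\sum_{k>j}\Big|\mathbb E\int D_jD_kF_d'\Big|\le\frac18\,\mathbb E\int|D_j'|\le\frac18 .$$

Thus $\mathbb E\int G^2F_d'\le d/4+2d/8=d/2$, and (10) completes the proof. ∎

For the third estimate, fix $h,y\in\mathcal S^n$. Obtain $\tilde h$ from $h$ by subtracting its $\lceil n/2\rceil$th largest eigenvalue times $I$, and define $\tilde y$ likewise. Let $s_1\ge\dots\ge s_n$ and $t_1\ge\dots\ge t_n$ be the singular values of $\tilde h$ and $\tilde y$. Put

$$\sigma:=\max_{V\in\mathcal A_n}\langle y,Vh\rangle,\qquad\Gamma:=\sum_{i,j=1}^n\frac{s_it_j}{\max\{i,j\}}. \tag{11}$$

The kernel in $\Gamma$ is that of the Calderón operator, which is known to govern triangular truncation [18]. The additional difficulty here is that $h$ and $y$ cannot be rotated independently.

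LEMMA 3.3. *We have $\frac12\|hy+yh\|_1\le\sigma$ and $\Gamma\le C_1\sigma$, where $C_1$ is an absolute constant.*

*Proof.* Averaging over an order and its reverse shows that $[(\eta_i+\eta_j)/2]\in\mathcal T_n$ for $\eta\in[-1,1]^n$. So $\mathcal A_n$ contains $x\mapsto(ox+xo)/2$ for every symmetric orthogonal $o$. This gives the first inequality.

Let $\bar s_j:=(s_1+\dots+s_j)/j$, and use the same notation for other sequences. Since $\sigma$ is symmetric in $h$ and $y$, it remains to bound $\sum_jt_j\bar s_j$ by an absolute multiple of $\sigma$.

*Step 1.* Put $\theta_{ab}:=1$ for $a\ge b$ and $\theta_{ab}:=-1$ for $a<b$. Suppose an orthonormal family is divided into groups of the form $u_0,\dots,u_R,w_0,\dots,w_R$, with $R\ge0$ depending on the group. Then

$$2\sum_{\text{groups}}\Big|\sum_{a,b=0}^R\theta_{ab}\,(u_a^Thw_b)(u_a^Tyw_b)\Big|\le\sigma. \tag{12}$$

To see this, complete the family to an orthonormal basis and order it so that each group is consecutive. Set $\eta=1$ on the $u$'s, $\eta=-1$ on the $w$'s, and $\eta=0$ elsewhere. Within each group use $w_0\prec u_0\prec w_1\prec u_1\prec\cdots$ or its reverse. Reversing the order within every group gives a second threshold matrix. Half the difference of the two lies in $\mathcal T_n$. It equals $\pm\theta_{ab}$ on the pairs $\{u_a,w_b\}$ of each group and vanishes elsewhere. The sign can be chosen separately for each group, so Lemma 2.2 gives (12).

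*Step 2.* We show that $s_1t_1\le C_2\sigma$ for an absolute constant $C_2$. Assume $s_1t_1>0$. Let $E$ be spanned by a top and a bottom eigenvector of each of $h$ and $y$, so that $2\le\dim E\le4$. The compressions of $h$ and $y$ to $E$ have spreads (largest minus smallest eigenvalue) at least $s_1$ and $t_1$.

For two nonscalar symmetric operators $h_E,y_E$ on $E$, the maximum of $|(u^Th_Ew)(u^Ty_Ew)|$ over orthonormal $u,w\in E$ is positive. Indeed, each factor defines a nonzero real-analytic function on the connected group $SO(E)$. The maximum is continuous in the two operators and is unchanged by adding multiples of $I$. By compactness, it is at least an absolute positive constant times the product of their spreads. Now apply (12) with one group and $R=0$.

*Step 3.* Let $m:=\lfloor n/24\rfloor$. For $r=1,\dots,2m$, choose orthonormal vectors $u_r,w_r$ orthogonal to

$$u_l,\ w_l,\ hu_l,\ hw_l,\ yu_l,\ yw_l\qquad(l<r).$$

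Write $\phi_r:=u_r^Thw_r$ and $\psi_r:=u_r^Tyw_r$. Make the choice so as to maximize $|\phi_r|$ for odd $r$ and $|\psi_r|$ for even $r$. Note that $u_r^Thw_l=u_r^Tyw_l=0$ for $r\ne l$.

The subspace available at stage $r$ has codimension at most $D:=6(r-1)<n/2$. By interlacing, the compression of $\tilde h$ to it has spread at least $\lambda_{D+1}(\tilde h)-\lambda_{n-D}(\tilde h)$. The first of these eigenvalues is nonnegative, the second is nonpositive, and one has modulus at least $s_{2D+1}$. Taking the normalized sum and difference of the extreme eigenvectors of the compression shows that $|\phi_r|\ge s_{2D+1}/2$ for odd $r$. The same argument applies to $y$. Hence

$$a_i:=|\phi_{2i-1}|\ge\tfrac12s_{24i-23},\qquad b_j:=|\psi_{2j}|\ge\tfrac12t_{24j},\qquad\bar a_j\ge\tfrac12\bar s_{24j}.$$

Since $t_j\bar s_j$ is nonincreasing, it follows that

$$\sum_{j=1}^nt_j\bar s_j\le23\,s_1t_1+96\sum_{j=1}^mb_j\bar a_j. \tag{13}$$

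*Step 4.* For each $j\le m$, at least $j$ pairs $(i,\ell)$ of positive integers satisfy $i\le j$ and $a_i/\ell\ge\bar a_j/2$. This is clear if $\bar a_j=0$, and otherwise follows from $\sum_{i\le j}\lfloor2a_i/\bar a_j\rfloor\ge j$. We can therefore choose distinct such pairs $(i(j),\ell(j))$, $j=1,\dots,m$. By lowering the $\ell(j)$, we may assume that those belonging to a given $i$ are exactly $1,\dots,R_i$.

For each $i$ that occurs, form a group from the index $2i-1$, relabeled $0$, and the indices $2j$ with $i(j)=i$, relabeled $\ell(j)$. The groups are disjoint, and

$$\sum_{j=1}^mb_j\bar a_j\le2\sum_{\text{groups}}\sum_{\ell=1}^R\frac{|\phi_0\psi_\ell|}{\ell}. \tag{14}$$

Fix a group. If $\xi\in\mathbb R^{R+1}$ has zero sum, then $(\theta\xi)_a-(\theta\xi)_{a-1}=2\xi_a$, with indices read cyclically. So the compression of $\theta$ to the zero-sum subspace is twice the inverse of the cyclic difference operator. Its singular values are

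$$\frac1{\sin(\pi\ell/(R+1))}\ge\frac{R+1}{\pi\ell},\qquad\ell=1,\dots,R.$$

Let $A$ and $B$ be orthogonal matrices whose row $0$ has all entries $(R+1)^{-1/2}$ and whose other rows are the corresponding left and right singular vectors, respectively. For signs $\epsilon_r$, replace the vectors of the group by $\sum_rA_{ra}u_r$ and $\sum_r\epsilon_rB_{rb}w_r$. The inner sum in (12) becomes

$$\sum_{r,l=0}^R\epsilon_r\epsilon_l\,\phi_r\psi_l\,m_{rl},\qquad m_{rl}:=\sum_{a,b}\theta_{ab}A_{ra}A_{la}B_{rb}B_{lb}.$$

Here $m_{0\ell}=m_{\ell0}\ge1/(\pi\ell)$ for $\ell\ge1$. The part of this sum that is odd in $\epsilon_0$ is $\epsilon_0\sum_{\ell\ge1}\epsilon_\ell(\phi_0\psi_\ell+\phi_\ell\psi_0)m_{0\ell}$. Choose the $\epsilon_\ell$ so that its terms have one sign, and then choose $\epsilon_0$ so that the even part does not cancel it. Then (12) gives

$$\sum_{\text{groups}}\sum_{\ell=1}^R\frac{|\phi_0\psi_\ell+\phi_\ell\psi_0|}{\ell}\le\frac\pi2\,\sigma .$$

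Applying (12) with each pair $u_r,w_r$ as its own group also gives $\sum_r|\phi_r\psi_r|\le\sigma/2$. Finally, $|X|\le|X+Y|+\sqrt{|XY|}$ for real $X,Y$, so

$$\frac{|\phi_0\psi_\ell|}{\ell}\le\frac{|\phi_0\psi_\ell+\phi_\ell\psi_0|}{\ell}+\frac{|\phi_0\psi_0|}{2\ell^2}+\frac{|\phi_\ell\psi_\ell|}{2}.$$

Summing shows that (14) is at most $(\pi+1)\sigma$. Together with (13) and Step 2, this proves the lemma. ∎

## 4. Consistence properties of symmetric-matrix functions.

We now prove the comparisons in (2) and use them to answer the question of section 1. For a $C^1$ function $g$ with $|g'|\le1$, define

$$\omega(g):=1+\tfrac12\big(\mathrm{var}\,g'-\sup g'+\inf g'\big)\in[1,\infty].$$

Thus $\omega(g)=1$ when $g$ is convex. The random tree in the next proof is the weighted randomized search tree of [16].

PROPOSITION 4.1. *If $g:\mathbb R\to\mathbb R$ is $C^1$ and $|g'|\le1$, then*
$$\nabla g^\square(z)\in K\big(\min\{n,\omega(g)\}\big)\,\mathcal A_n\qquad\forall z\in\mathcal S^n .$$

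*Proof.* By continuity, we may assume that $z$ has distinct eigenvalues $\lambda_1<\dots<\lambda_n$. Choose $\xi_v\in(\lambda_v,\lambda_{v+1})$ with $g(\lambda_{v+1})-g(\lambda_v)=g'(\xi_v)(\lambda_{v+1}-\lambda_v)$.

Give the gaps independent exponential variables with rates $\lambda_{v+1}-\lambda_v$. Form a splitting tree by cutting each interval at its gap with the smallest variable. For $i\le v<j$, the probability that $v(i,j)=v$ is $(\lambda_{v+1}-\lambda_v)/(\lambda_j-\lambda_i)$.

Independently, take $s$ uniform in $(-1,1)$, and put

$$\delta_i:=\mathrm{sgn}(g'(\lambda_i)-s),\qquad a_v:=\mathrm{sgn}(g'(\xi_v)-s).$$

These signs have means $g'(\lambda_i)$ and $g'(\xi_v)$. Hence the matrix $c$ of Lemma 3.1 has mean $g^{[1]}(\lambda)$.

Let $M\le n$ be the larger of $1$ and the number of marked leaves. For a finite set $P\subset\mathbb R$ containing all $\lambda_i$ and $\xi_v$, let $M_P$ be the number of sign changes of $g'-s$ along $P$. Then $M\le\max\{1,M_P\}$, so

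$$\mathbb EM\le\mathbb EM_P+\mathbb P(M_P=0)\le\tfrac12\,\mathrm{var}\,g'+1-\tfrac12\big(\max_Pg'-\min_Pg'\big).$$

Taking the infimum over $P$ gives $\mathbb EM\le\omega(g)$. Lemma 3.1 and the concavity of $K$ now show that

$$g^{[1]}(\lambda)\in(\mathbb EK(M))\,\mathcal T_n\subseteq K(\min\{n,\omega(g)\})\,\mathcal T_n.$$

Lemma 2.2 finishes the proof. ∎

Lemma 3.2 shows that this bound has the right order.

PROPOSITION 4.2. *For each integer $d$ with $1\le d\le\log_2n$, there exist $z\in\mathcal S^n$ and a $C^\infty$ function $g$ with $|g'|\le1$, $\mathrm{var}\,g'\le2^{d+1}$, and $g(\tau)=|\tau|$ for large $|\tau|$, such that*
$$\kappa\ge0,\quad\nabla g^\square(z)\in\kappa\mathcal A_n\quad\Longrightarrow\quad\kappa\ge\frac{2d-1}{3\sqrt{2d}+9}.$$

*Proof.* For distinct $i,j\le2^d$, let $k(i,j)$ be the largest $k$ for which $i$ and $j$ lie in one member of $\mathcal J_k$. Given $\varepsilon\in(0,1)$, choose $\lambda_1<\dots<\lambda_{2^d}$ with $\lambda_{i+1}-\lambda_i=\varepsilon^{k(i,i+1)}$.

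On $(\lambda_i,\lambda_{i+1})$, let $g'$ be $(-1)^{k(i,i+1)}$ times a smooth, compactly supported, unimodal function with values in $[0,1]$ and mean at least $1-\varepsilon$. Let $g'$ rise smoothly from $-1$ to $0$ on a bounded interval to the left of $\lambda_1$, and from $0$ to $1$ on one to the right of $\lambda_{2^d}$. Then $\mathrm{var}\,g'\le2^{d+1}$. After translating the graph of $g$, and the $\lambda_i$ with it, we have $g(\tau)=|\tau|$ for large $|\tau|$. Put $z:=\mathrm{diag}[\lambda_1,\dots,\lambda_{2^d},0,\dots,0]$.

Between leaves $i$ and $j$ there is exactly one gap of length $\varepsilon^{k(i,j)}$, and all the others have higher powers of $\varepsilon$ as their lengths. Therefore $g^{[1]}(\lambda)_{ij}\to(-1)^{k(i,j)}$ as $\varepsilon\to0$, while $g^{[1]}(\lambda)_{ii}=0$.

Since this diagonal vanishes, $\rho_k(\nabla g^\square(z))$ is the mean entry of $g^{[1]}(\lambda)$ on the blocks $J\times J$, $J\in\mathcal J_k$. The limits $\rho_k^*$ thus satisfy $\rho_d^*=0$ and $\rho_k^*=\frac12((-1)^k+\rho_{k+1}^*)$. It follows that

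$$\rho_k^*=\tfrac13\big((-1)^k-(-1)^d2^{k-d}\big),\qquad\lim_{\varepsilon\to0}\Lambda(\nabla g^\square(z))>\frac{2d-1}{3}.$$

Fix a sufficiently small $\varepsilon$ and apply Lemma 3.2. ∎

The dependence on $n$ disappears if the element of $\mathcal A_n$ is allowed to depend on the direction.

PROPOSITION 4.3. *There is an absolute constant $C$ such that the following hold for every $n$.*

(a) *If $g$ is $C^1$ and $|g'|\le1$, then $\nabla g^\square(z)h\in C\,\mathcal A_nh$ for all $z,h\in\mathcal S^n$.*

(b) *Let $\|\cdot\|_{\rm a}$ and $\|\cdot\|_{\rm b}$ be any norms on $\mathcal S^n$, and suppose that $\big\||x|-|y|\big\|_{\rm b}\le L\|x-y\|_{\rm a}$ for all $x,y$. Then every 1-Lipschitz $f$ satisfies $\|f^\square(x)-f^\square(y)\|_{\rm b}\le CL\|x-y\|_{\rm a}$ for all $x,y$.*

*Proof.* (a) Let $V:=\nabla g^\square(z)$. The set $\mathcal A_nh$ is compact and convex, so it suffices to prove $\langle y,Vh\rangle\le C\sigma$ for each $y$, in the notation of (11).

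With $s_{n+1}=t_{n+1}=0$, the spectral theorem gives

$$\tilde h=\sum_r(s_r-s_{r+1})h_r,\qquad\tilde y=\sum_R(t_R-t_{R+1})y_R,$$

where $h_r$ and $y_R$ are symmetric, have ranks $r$ and $R$, and have nonzero eigenvalues $\pm1$. Suppose $r\le R$, and put $q:=2+\ln(R/r)$. Since $V$ is self-adjoint, Lemma 2.1(b) and Hölder's inequality yield

$$|\langle y_R,Vh_r\rangle|\le\|Vy_R\|_q\,\|h_r\|_{q/(q-1)}\le2C_0\,qr\,(R/r)^{1/q}\le2eC_0\,qr.$$

On the other hand,

$$\sum_{i\le r,\ j\le R}\frac1{\max\{i,j\}}\ge r+r\sum_{j=r+1}^R\frac1j\ge r\Big(1+\ln\frac R{2r}\Big)\ge\frac{qr}7 .$$

The case $r>R$ is symmetric. Summing over $r$ and $R$ gives $|\langle\tilde y,V\tilde h\rangle|\le14eC_0\Gamma$.

Because $h-\tilde h$ and $y-\tilde y$ are multiples of $I$,

$$\langle y,Vh\rangle=\langle\tilde y,V\tilde h\rangle+\tfrac12\big\langle VI,\ hy+yh-\tilde h\tilde y-\tilde y\tilde h\big\rangle .$$

The matrix $VI=(g')^\square(z)$ has spectral norm at most $1$, and $\|\tilde h\tilde y\|_1\le\sum_js_jt_j\le\Gamma$. Lemma 3.3 gives the assertion with $C:=1+(1+14eC_0)C_1$.

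(b) The hypothesis implies $\|Wh\|_{\rm b}\le L\|h\|_{\rm a}$ for all $W\in\mathcal A_n$. For $f$ of class $C^1$, integrate (a) along the segment from $x$ to $y$. The general case follows by mollification. ∎

We can now state what remains of joint consistence for matrices.

PROPOSITION 4.4. *Let $f$ be semismooth, let $f_\mu$ be a jointly consistent smoothing of $f$, and let $z\in\mathcal S^n$. Let $r$ be the largest multiplicity of an eigenvalue of $z$ at which $f$ is not differentiable, with $r:=1$ if there is none.*

(a) *$\mathcal L(z)\subseteq K(r)*\partial f^\square(z)$.*

(b) *If every $f_\mu$ is convex, then $\mathcal L(z)\subseteq\partial f^\square(z)$.*

(c) *For every $V\in\mathcal L(z)$ and $h\in\mathcal S^n$, there is $W\in C*\partial f^\square(z)$ with $Vh=Wh$. Here $C$ is the constant of Proposition* 4.3.

*Proof.* Let $V\in\mathcal L(z)$. By Lemma 2.3(a), $V=V_0+\bigoplus_JV_J$. For a fixed $J$, we have $V_J=\lim_\nu\nabla g_\nu^\square(z_J^\nu)$, where $g_\nu:=f_{\mu_\nu}-\alpha_J\,\mathrm{id}$.

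Let $\Delta_\nu$ be the smallest interval containing the eigenvalues of $z_J^\nu$, and put $\gamma_\nu:=\max_{\Delta_\nu}|g_\nu'|$. These intervals shrink to $\lambda_J$, and $\partial f(\lambda_J)=[\alpha_J-|\beta_J|,\alpha_J+|\beta_J|]$. So (1) gives $\limsup_\nu\gamma_\nu\le|\beta_J|$.

Redefine $g_\nu$ on each side of $\Delta_\nu$ as its tangent line at the endpoint. This preserves the Jacobian at $z_J^\nu$, preserves convexity, and makes $|g_\nu'|\le\gamma_\nu$ everywhere. Apply Propositions 4.1 and 4.3(a) to $g_\nu/\gamma_\nu$; if $\gamma_\nu=0$, the Jacobian is zero. In the limit we obtain

$$V_J\in K(|J|)\,|\beta_J|\,\mathcal A_{|J|},\qquad V_Jh_J\in C|\beta_J|\,\mathcal A_{|J|}h_J\quad\forall h_J\in\mathcal S^{|J|}.$$

In the convex case, $K(|J|)$ may be replaced by $K(1)=1$. Since $\beta_J=0$ whenever $f$ is differentiable at $\lambda_J$, all three assertions follow from Lemma 2.3(b). ∎

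Thus, for semismooth $f$, joint consistence can fail only where a multiple eigenvalue meets a kink.

## 5. Applications to the SDCP.

Given a $C^1$ mapping $F:\mathcal S^n\to\mathcal S^n$, the semidefinite complementarity problem (SDCP) asks for positive semidefinite $x,y$ with $y=F(x)$ and $\langle x,y\rangle=0$. Following [5, sec. 5], we consider its reformulation $H(x,y)=0$ and the approximations $H_\mu$, where

$$H(x,y):=\begin{pmatrix}x-[x-y]_+\\F(x)-y\end{pmatrix},\qquad H_\mu(x,y):=\begin{pmatrix}x-\mu g^\square((x-y)/\mu)\\F(x)-y\end{pmatrix}.$$

Throughout this section $f=\max\{0,\cdot\}$. Let $\mathcal G$ be the class of $C^1$ functions $g$ with

$$0\le g'\le1,\qquad g'(-\infty)=0,\qquad g'(\infty)=1,\qquad\lim_{|\tau|\to\infty}\big(g(\tau)-f(\tau)\big)=0.$$

Its convex members include the Chen–Mangasarian functions [4] used in [5]. For every $g\in\mathcal G$, the smoothing $f_\mu=\mu g(\cdot/\mu)$ satisfies (1). Let $\kappa_n(g)$ be the least $\kappa\ge1$ such that

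$$\mathcal L(z)\subseteq\kappa*\partial f^\square(z)\qquad\forall z\in\mathcal S^n .$$

PROPOSITION 5.1.

(a) *Every $g\in\mathcal G$ satisfies $\kappa_n(g)\le1+10\sqrt{\log_2\min\{n,\mathrm{var}\,g'\}}$.*

(b) *For every $n$ and $\omega\in[1,\infty]$, there is a $C^\infty$ function $g\in\mathcal G$ with $\mathrm{var}\,g'\le\omega$ and $\kappa_n(g)\ge\frac14\sqrt{\log_2\min\{n,\omega\}}$.*

(c) *For $g\in\mathcal G$, we have $\kappa_2(g)=1$ if and only if*
$$0\le g'(\xi)+g'(\tau)-\frac{g(\xi)-g(\tau)}{\xi-\tau}\le1\qquad\forall\xi\ne\tau. \tag{15}$$

*Proof.* Put $\hat g:=2g-\mathrm{id}$. Then $|\hat g'|\le1$ and $\omega(\hat g)=\mathrm{var}\,g'$. In Lemma 2.3, $V_J=0$ when $\lambda_J\ne0$. When $\lambda_J=0$, we have $\alpha_J=\beta_J=\frac12$ and $V_J=\frac12\lim_\nu\nabla\hat g^\square(z_J^\nu/\mu_\nu)$. Hence, for $\kappa\ge1$, we have $\kappa_n(g)\le\kappa$ provided that

$$\nabla\hat g^\square(w)\in\kappa\mathcal A_r\qquad\forall w\in\mathcal S^r \tag{16}$$

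holds for all $r\le n$. Conversely, $\nabla f_\mu^\square(\mu w)=\nabla g^\square(w)$ belongs to $\mathcal L(0)$. So $\kappa_n(g)\le\kappa$ implies (16) for $r=n$.

(a) This follows from Proposition 4.1.

(b) Let $d:=\lfloor\log_2\min\{n,\omega\}\rfloor$. If $d<16$, the claimed lower bound is less than $1$, and any smooth convex $g\in\mathcal G$ will do. If $d\ge16$, take $\hat g$ from Proposition 4.2. Then $\mathrm{var}\,g'\le2^d\le\omega$, and

$$\kappa_n(g)\ge\frac{2d-1}{3\sqrt{2d}+9}\ge0.29\sqrt d\ge\tfrac14\sqrt{d+1}.$$

(c) We claim that, for $c\in\mathcal S^2$ with entries in $[-1,1]$,

$$V_{p,c}\in\mathcal A_2\iff|c_{11}+c_{22}-c_{12}|\le1 .$$

The linear functional $V\mapsto2\langle I,VI\rangle-\mathrm{Tr}\,V$ takes the value $c_{11}+c_{22}-c_{12}$ at $V_{p,c}$, for every $p$. A threshold matrix has $c_{12}\in\{c_{11},c_{22}\}$, so this functional is bounded by $1$ in modulus on $\mathcal A_2$.

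Conversely, the inequalities say that $(c_{11},c_{22},-c_{12},c_{12}-c_{11}-c_{22})$ lies in the zero-sum section of $[-1,1]^4$. The vertices of this section have two entries $1$ and two entries $-1$, and each corresponds to a threshold matrix. This proves the claim. Applied to $c=\hat g^{[1]}(\xi,\tau)$, it turns (16) with $\kappa=1$ and $r=2$ into (15). For $r=1$, (16) always holds. ∎

The distinction matters for the Newton equations.

PROPOSITION 5.2.

(a) *Suppose $g\in\mathcal G$ is convex or, more generally, $\kappa_n(g)=1$. If all elements of $\partial H(\bar x,\bar y)$ are nonsingular, then $\nabla H_\mu(x,y)$ has a uniformly bounded inverse for all $(x,y)$ near $(\bar x,\bar y)$ and all small $\mu>0$.*

(b) *For $n=2$, there are a $C^\infty$ function $g\in\mathcal G$ and a linear $F$ such that every element of every $\partial H(x,y)$ is nonsingular, while, for each $\mu>0$, $\nabla H_\mu$ is singular at a point within $O(\mu)$ of the solution $(0,0)$.*

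*Proof.* As in the proof of [5, Prop. 5.2], $\partial H(x,y)$ consists of the mappings

$$\begin{bmatrix}I-V&V\\\nabla F(x)&-I\end{bmatrix} \tag{17}$$

with $V\in\partial f^\square(x-y)$. The Jacobian $\nabla H_\mu(x,y)$ is (17) with $V=\nabla f_\mu^\square(x-y)$.

(a) These Jacobians remain bounded as $(x,y,\mu)\to(\bar x,\bar y,0)$. All their cluster points lie in $\partial H(\bar x,\bar y)$ and are therefore nonsingular. The assertion follows by compactness.

(b) Let $F(x):=qxq^T$, where $q:=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}$. Then (17) is singular exactly when some $u\ne0$ satisfies

$$u=Vh,\qquad h:=u-quq^T. \tag{18}$$

Identify the traceless matrix $\begin{bmatrix}a&b\\b&-a\end{bmatrix}$ with $a+\mathrm ib$. Conjugation by $q$ fixes $I$ and multiplies traceless matrices by $(3+4\mathrm i)^2/25$. So $h$ is traceless, and the traceless part of $u$ is $(\frac12+\frac38\mathrm i)h$. Thus (18) implies $\langle\mathrm ih,Vh\rangle=\frac38\|h\|^2$.

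If $V\in\partial f^\square(x-y)$, then $V\in\partial f^\square(0)=\frac12I+\frac12\mathcal A_2$ by homogeneity. For a threshold matrix $c$, the compression of $V_{p,c}$ to the traceless plane has eigenvalues $(c_{11}+c_{22})/2$ and $c_{12}$, which differ by at most $1$. Hence $|\langle\mathrm ih,V_{p,c}h\rangle|\le\frac12\|h\|^2$, and so $|\langle\mathrm ih,Vh\rangle|\le\frac14\|h\|^2$. This forces $h=0$ and $u=0$, so (17) is nonsingular.

Now choose a $C^\infty$ function $g\in\mathcal G$ and points $\xi<\tau$ such that $g'(\xi)=g'(\tau)=\frac18$ and $g'$ has mean $\frac78$ on $[\xi,\tau]$. At $x=\mu\,\mathrm{diag}[\xi,\tau]$ and $y=0$, the mapping $V=\nabla f_\mu^\square(x-y)$ multiplies diagonal entries by $\frac18$ and off-diagonal entries by $\frac78$. Then (18) holds with

$$u=\begin{bmatrix}1&7\\7&-1\end{bmatrix},\qquad h=\begin{bmatrix}8&8\\8&-8\end{bmatrix}.\qquad∎$$

The smoothing in (b) satisfies both (1) and the hypotheses of [5, Lem. 5.1]. The example also shows that the constant $C$ in Propositions 4.3(a) and 4.4(c) cannot be taken to be $1$.

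## 6. Final remarks.

For semismooth $f$, joint consistence passes to $f^\square$ with a worst-case loss of order $\sqrt{\log n}$, with a bounded loss in each direction, and with no loss for convex smoothings. On the block-diagonal spaces of [5], $f^\square$ acts on each block separately, so these conclusions hold with $n$ replaced by the largest block size. We have not determined the best numerical constants, and Proposition 4.4 does not cover locally Lipschitz functions that are not semismooth. We also do not know an analogue of the exact criterion (15) for $n\ge3$.
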